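# TREE-DEPTH, TREE-WIDTH, AND THE LOVÁSZ–SCHRIJVER INDEX OF A GRAPH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projected index of a graph $G$, introduced by Laurent, counts the Lovász–Schrijver iterations needed to obtain the cut polytope of $G$ from the metric polytope of the complete graph. It is at most $\max(0,\mathrm{td}(G)-4)$, where $\mathrm{td}$ denotes tree-depth. We prove that it exceeds $\mathrm{td}(G)/48$, even for the strongest operator $N'_+$, whenever $G$ arises from a graph of maximum degree $\Delta$ by replacing each node by a clique of size at least a constant $c(\Delta)$. We also determine, up to absolute constant factors, the largest projected index of a graph with $n>w$ nodes and tree-width at most $w$. It has order $w\log(2n/w)$ for $N$ and $N_+$ when $w\ge4$, and for $N'$ and $N'_+$ when $w\ge6$. In all other cases it is at most 1. Consequently, a class closed under minors and clique sums has bounded $N_+$-index only if its graphs have no $K_5$-minor. Finally, we answer a question of Laurent by showing that positive semidefiniteness saves an iteration for $K_7$.

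**Key words.** lift-and-project, cut polytope, metric polytope, semidefinite relaxation, tree-depth, tree-width

**AMS subject classifications.** 05C83, 52B12, 90C22, 90C27

## 1. Introduction

Barahona and Mahjoub [3] proved that the cut polytope of a graph equals its metric polytope exactly when the graph has no $K_5$-minor. Laurent [11] measured the distance from this case by the number of lift-and-project iterations [14] separating the two polytopes. She considered the linear operator $N$, its strengthening $N'$, and their semidefinite versions $N_+$ and $N'_+$. Each operator $\nu$ gives an index $\eta_\nu(G)$, which uses variables for the edges only, and a projected index $\eta^\pi_\nu(G)\le\eta_\nu(G)$, which uses variables for all pairs of nodes. Max-cut is solvable in polynomial time when the projected index is bounded.

Laurent bounded the projected index by $\max(0,n-\alpha(G)-3)$, where $n$ is the number of nodes and $\alpha(G)$ the stability number. She showed that it does not increase under minors or under clique sums of order at most 3. She asked which graphs have small index, and whether semidefiniteness ever lowers it.

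For the Sherali–Adams and Lasserre hierarchies, $O(w)$ levels suffice on graphs of tree-width $w$ [4, 19], and the cut polytopes of these graphs have extended formulations of size $2^{O(w)}n$ (see [1]). This limits the usual ways of bounding the projected index from below. Comparison with the Lasserre hierarchy gives a linear bound for $K_n$ [12], but it cannot give more than $O(w)$. Lower bounds on the size of semidefinite formulations, such as those of [13], give no growth at all for fixed $w$. The linear bound of [17] concerns the operator $N$ with edge variables only.

In this paper we relate the index to a different parameter, the tree-depth. Laurent's results on contractions and clique sums readily give $\eta^\pi_\nu(G)\le\max(0,\mathrm{td}(G)-4)$. Our first main result is a converse. Let $H$ be any graph, with maximum degree $\Delta$, and let $G$ arise by replacing its nodes by cliques of size at least $c(\Delta)$. Then, for all four operators,

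$$\tfrac1{48}\,\mathrm{td}(G)<\eta^\pi_\nu(G)\le \mathrm{td}(G)-4 .$$

Our second main result determines the largest projected index among graphs with $n>w$ nodes and tree-width at most $w$. The implied constants are absolute.

| | $w\le3$ | $w=4,5$ | $w\ge6$ |
|---|---|---|---|
| $N,\ N_+$ | $0$ | $\Theta(\log n)$ | $\Theta(w\log(2n/w))$ |
| $N',\ N'_+$ | $0$ | $1$ | $\Theta(w\log(2n/w))$ |

Thus no fixed number of iterations of any of the four operators is exact on all graphs of tree-width 6. The clique sum theorem of [11] fails for sums of order 4: copies of $K_5$, each of index 1, can be assembled into graphs of arbitrarily large $N_+$-index. On these same graphs a single iteration of the linear operator $N'$ is exact. We know of no earlier lower bound on the projected index that grows while the tree-width stays fixed.

We do not characterize all classes of bounded index. Some hypothesis is needed in the first result, since planar graphs have index 0 and unbounded tree-depth.

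Both lower bounds use a criterion that turns the construction of semidefinite matrices into a game played with cuts. Inductive constructions of such matrices are standard [5, 8], and Au and Tunçel [2] obtain them for stable set polytopes by perturbing a matrix associated with a face. Our first construction is an integer analogue of Tseitin's parity contradictions [18]. Its analysis follows the searching game for tree-depth [7].

Section 2 fixes the notation and section 3 gives the upper bounds. The criterion is proved in section 4 and applied to tree-depth in section 5. Section 6 treats tree-width, with one construction postponed to section 8. In section 7 we show that the $N_+$-index of $K_7$ is smaller than its $N$-index.

## 2. Preliminaries

**2.1. The relaxations.** Let $V$ be a set of $n\ge3$ nodes. We call the coordinates of a point $x\in\{\pm1\}^V$ *spins*, and put
$$\hat x:=(1,(x_ix_j)_{ij}),$$
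where $ij$ runs over the pairs of nodes and the first coordinate has index 0. The cut polytope $\mathrm{CUT}(K_n)$ is the convex hull of the vectors $(x_ix_j)_{ij}$. For a graph $G=(V,E)$, the polytope $\mathrm{CUT}(G)$ is its projection on $\mathbf R^E$.

A *quadratic* is a function $f(x)=a^T\hat x$. It is *supported on* $G$ if $a_{ij}=0$ for $ij\notin E$. Its zeros in $\{\pm1\}^V$ are its *roots*.

The *pair vectors* are $e_0\pm e_{ij}$. The *triangle vectors* are $e_0\pm e_{ij}\pm e_{ik}\pm e_{jk}$, with an even number of minus signs. For each of these vectors $\xi$, the function $\xi^T\hat x$ is a positive multiple of the indicator that $x$ has a prescribed pattern, up to a global sign, on two or three nodes. The metric polytope $\mathrm{MET}(K_n)$ is defined by $\xi^T(1,y)\ge0$ for all triangle vectors $\xi$.

For a convex set $K\subseteq \mathrm{MET}(K_n)$, let $\tilde K$ be the cone generated by $\{1\}\times K$. A vector $y$ belongs to $N(K)$ if $(1,y)=Ye_0$ for a symmetric matrix $Y$ with constant diagonal such that $Y\xi\in\tilde K$ for all pair vectors $\xi$. Using triangle vectors instead gives $N'(K)$. Requiring also $Y\succeq0$ gives $N_+(K)$ and $N'_+(K)$. The operator $N$ is the weakest of the four and $N'_+$ is the strongest.

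Let $\mathcal K^k_\nu$ be the cone associated with $\nu^k(\mathrm{MET}(K_n))$. It contains every $\hat x$. The *projected index* $\eta^\pi_\nu(G)$ is the least $k$ for which $\nu^k(\mathrm{MET}(K_n))$ projects onto $\mathrm{CUT}(G)$. The *index* $\eta_\nu(G)$ is obtained by first projecting $\mathrm{MET}(K_n)$ on $\mathbf R^E$ and then iterating there. Since $\eta^\pi_\nu\le\eta_\nu$, our lower bounds hold for both.

A *substitution* is a map $\theta:\{\pm1\}^W\to\{\pm1\}^V$ in which every coordinate of $\theta(y)$ is a fixed coordinate of $y$ or its negative, and every coordinate of $y$ is used. It induces a linear map sending $\hat y$ to $\widehat{\theta(y)}$. We use the following facts from [11].

- **(F1)** $\eta_\nu(G)\le\eta_\nu(G/e)+1$ for every edge $e$ (Theorem 4.14).
- **(F2)** The projected index is minor monotone. Either index of a clique sum of order at most 3 is at most the largest index of the summands (Propositions 4.16 and 4.17).
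- **(F3)** The linear map induced by a substitution sends the cone $\mathcal K^k_\nu$ on $W$ into the cone $\mathcal K^k_\nu$ on $V$ (Corollary 4.8 and invariance under switching).
- **(F4)** The matrices defining $N'(\mathrm{MET}(K_n))$ satisfy $Y_{ik,jk}=Y_{0,ij}$ and $Y_{ij,hk}=Y_{ih,jk}$ for distinct $h,i,j,k$ (Proposition 3.4).

**2.2. Tree-depth.** The tree-depth of the empty graph is 0, and that of a disconnected graph is the maximum over its components. For connected $G$ it is $1+\min_v\mathrm{td}(G-v)$. Equivalently, $\mathrm{td}(G)$ is the least height, counted in nodes, of a rooted forest on $V$ in which every edge of $G$ joins a node to one of its ancestors. See [16] for these notions.

We have $\mathrm{td}(G)\le|S|+\mathrm{td}(G-S)$ for $S\subseteq V$, and the tree-width of $G$ is less than $\mathrm{td}(G)$. A path on $\ell$ nodes has tree-depth $\lceil\log_2(\ell+1)\rceil$.

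An *expansion* of a graph $H$ is obtained by replacing each node $v$ by a clique $B_v$ and joining $B_u$ completely to $B_v$ for every edge $uv$. We write $H[c]$ when all the cliques have size $c$. Then
$$\mathrm{td}(H[c])=c\cdot\mathrm{td}(H).\tag{2.1}$$
For the upper bound, replace each node of a forest for $H$ by a path. Conversely, in a forest for $H[c]$ keep only the deepest node of each clique. This gives a forest for $H$, and a root path with $h$ nodes in it comes from a root path containing $h$ whole cliques.

## 3. Upper bounds for the index

The first bound contains Laurent's, because $\mathrm{td}(G)\le n-\alpha(G)+1$.

PROPOSITION 3.1. *Every graph $G$ satisfies $\eta^\pi_N(G)\le\max(0,\mathrm{td}(G)-4)$.*

*Proof.* Let $H^\nabla$ denote $H$ with a new node adjacent to all its nodes. We show by induction on the number of nodes that
$$\eta_N(H^\nabla)\le\max(0,\mathrm{td}(H)-3).$$
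If $\mathrm{td}(H)\le3$, then $H^\nabla$ has no $K_5$-minor and [3] applies. If $H$ is disconnected, apply (F2). Otherwise choose $v$ with $\mathrm{td}(H-v)=\mathrm{td}(H)-1$. Contracting the edge from the new node to $v$ gives $(H-v)^\nabla$, and (F1) applies.

By (F2) we may assume that $G$ is connected. It is then a subgraph of $(G-v)^\nabla$ for a node $v$ with $\mathrm{td}(G-v)=\mathrm{td}(G)-1$. ∎

The next result extends the equality $\eta_{N'}(K_6)=1$, found by computation in [11].

PROPOSITION 3.2. *If $G$ has tree-width at most 5, then $\eta^\pi_{N'}(G)\le1$.*

*Proof.* Adding nodes if necessary, take a tree decomposition whose bags have six nodes, with adjacent bags distinct. Let $Y$ certify that a vector belongs to $N'(\mathrm{MET}(K_n))$. Write $\chi_A(x):=\prod_{i\in A}x_i$. By (F4), $Y$ defines a linear functional $\mathcal L$ on the span of the $\chi_A$ with $|A|\in\{0,2,4\}$. It satisfies $\mathcal L(1)=1$ and
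$$\mathcal L\big((\xi^T\hat x)(\xi'^T\hat x)\big)=\xi^TY\xi'\ge0\tag{3.1}$$
for all triangle vectors $\xi,\xi'$.

Fix a bag $B$ and extend $\mathcal L$ by a value $\mathcal L(\chi_B)=t$. For $p\in\{\pm1\}^B$, let $I_p$ be the indicator of $\{p,-p\}$ and put $\mu(p):=\mathcal L(I_p)/2$. This signed measure has moments $\mathcal L(\chi_A)$ for even $A\subseteq B$, and its odd moments vanish. As a function of $t$, the number $\mu(p)$ has slope $\chi_B(p)/64$. Hence some $t$ makes $\mu$ nonnegative, provided that
$$\mathcal L(I_p+I_{p'})\ge0\quad\text{whenever }\chi_B(p)\ne\chi_B(p').$$

After negating $p'$ if necessary, such points differ on a set $D$ of size 1 or 3. If $|D|=3$, then $I_p+I_{p'}$ indicates agreement with $p$, up to sign, on each of the triples $D$ and $B\setminus D$. If $|D|=1$, the same holds for two triples that share one node and cover $B\setminus D$. In both cases (3.1) gives the required inequality.

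Every bag therefore carries a probability distribution with the prescribed moments. Adjacent bags share at most five nodes, so their marginals agree. Gluing along the tree gives a distribution on $\{\pm1\}^V$ in which $x_ix_j$ has mean $Y_{0,ij}$ for every edge $ij$ of $G$. ∎

## 4. A criterion for lower bounds

In this section, either $\nu=N_+$ and $s=2$, or $\nu=N'_+$ and $s=3$.

For $R\subseteq\{\pm1\}^V$, let $\langle R\rangle$ be the linear span of $\{\hat x\mid x\in R\}$, and let $p_R:=\sum_{x\in R}\hat x$. We write $\equiv$ for congruence modulo $\langle R\rangle$. Given a point $z$ and a set $Q\subseteq V$, let $R[z,Q]$ consist of the points of $R$ that agree on $Q$ with $z$ or with $-z$.

DEFINITION 4.1. A point $z\in\{\pm1\}^V$ is *$k$-hidden by $R$* if $r-\hat z\in\mathcal K^k_\nu$ for some $r\in\langle R\rangle$.

Since $\mathcal K^k_\nu$ contains every $\hat x$, an equivalent condition is that $tp_R-\hat z\in\mathcal K^k_\nu$ for all large $t$. The property is preserved when $R$ is enlarged.

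LEMMA 4.2.

(i) *Let $f$ be a nonnegative quadratic supported on $G$ and vanishing on $R$. If $f(z)>0$ for a point $z$ that is $k$-hidden by $R$, then $\eta^\pi_\nu(G)>k$.*

(ii) *Suppose that $\hat z\equiv\hat y$, or that $\hat z\equiv\hat y+\hat y'$, for points $y,y'$. If $z$ is $k$-hidden by $R$, then so is $y$.*

(iii) *If $z$ is $k$-hidden by $R$ and $\theta$ is a substitution, then $\theta(z)$ is $k$-hidden by $\theta(R)$.*

(iv) *If $R[z,Q]\neq\emptyset$ for every triple $Q$, then $z$ is $0$-hidden by $R$.*

*Proof.* In (i), the linear form defining $f$ is negative at $r-\hat z$. Part (ii) follows from $\hat y'\in\mathcal K^k_\nu$, and (iii) follows from (F3). In (iv), every triangle vector that is positive at $\hat z$ is positive at $p_R$. ∎

PROPOSITION 4.3. *Suppose that*

(a) *$z$ is $k$-hidden by $R[z,Q]$ for every set $Q$ of $s$ nodes, and*

(b) *$\hat y\equiv3\hat z$ for some $y\in\{\pm1\}^V$.*

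*Then $z$ is $(k+1)$-hidden by $R$.*

*Proof.* Write $\hat y=3\hat z+r$ with $r\in\langle R\rangle$. For large $t$, consider
$$Y:=t\sum_{x\in R}\hat x\hat x^T+\hat y\hat y^T-4\hat z\hat z^T .$$
This matrix is symmetric and has constant diagonal. Given a vector $u$, put $\alpha:=u^T\hat z$ and $\beta:=u^Tr$. Then
$$(3\alpha+\beta)^2-4\alpha^2=5\alpha^2+6\alpha\beta+\beta^2\ge-\beta^2 .$$
Since $r\in\langle R\rangle$, the Cauchy–Schwarz inequality gives $\beta^2\le C\sum_{x\in R}(u^T\hat x)^2$, with $C$ independent of $u$. Thus $Y\succeq0$ for $t\ge C$.

Let $\xi$ be a pair vector if $s=2$ and a triangle vector if $s=3$, and let $Q$ be its node set. If $\xi^T\hat z=0$, then $Y\xi$ is a nonnegative combination of vectors $\hat x$. Otherwise,
$$Y\xi=(\xi^T\hat z)\,\big(tp_{R[z,Q]}-4\hat z\big)+(\xi^T\hat y)\,\hat y,$$
which belongs to $\mathcal K^k_\nu$ for large $t$ by (a). Hence $Ye_0=tp_R+r-\hat z$ belongs to $\mathcal K^{k+1}_\nu$. ∎

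One may think of an opponent who freezes $s$ spins of $z$ in each round. We may then replace $z$ by any point congruent to it modulo the remaining roots.

## 5. The index and the tree-depth

For an integer $\Delta\ge0$, put $L:=30(\Delta+1)$ and $c(\Delta):=20L^{\Delta+1}$.

THEOREM 5.1. *Let $H$ have maximum degree at most $\Delta$, and let $G$ be an expansion of $H$ in which $|B_v|\ge c(\Delta)$ for all $v$. Then, for $\nu=N,N_+,N',N'_+$,*
$$\tfrac1{48}\,\mathrm{td}(G)<\eta^\pi_\nu(G)\le\mathrm{td}(G)-4 .$$

The upper bound is Proposition 3.1. For the lower bound we may assume that $H$ is connected and $\nu=N'_+$.

**5.1. The inequality.** Let $T:=V(H)\cup E(H)$. For $v\in V(H)$, let $T_v$ consist of $v$ and its incident edges. Let $\Lambda_v\subseteq\mathbf Z^T$ be the set of vectors supported on $T_v$ with even coordinate sum. Let $X_v$ consist of the vectors of $\Lambda_v$ whose coordinates on $T_v$ all lie in $\{1,\dots,L\}$. Thus $|X_v|=L^{|T_v|}/2$.

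Let $m_v$ be the largest multiple of $|X_v|$ with $2m_v<|B_v|$. Then $m_v\ge0.475|B_v|$. Select $m_v$ disjoint pairs $(i,\bar\imath)$ of nodes in $B_v$, called *couples*. Give them labels $\tau_i\in X_v$, using every label equally often. In one clique $B_{v_0}$, select a node $i_0$ that belongs to no couple. Define
$$\rho(x):=3x_{i_0}e_{v_0}+\sum_{(i,\bar\imath)}\frac{x_i-x_{\bar\imath}}2\,\tau_i,\qquad f(x):=\|\rho(x)\|^2-1 .$$
The vector $\rho(x)$ is integral and has odd coordinate sum, so $f\ge0$. Each coordinate of $\rho$ is a linear form in the spins of a clique of $G$. Hence $f$ is a quadratic supported on $G$.

Let $\rho^v$ be the part of $\rho$ contributed by $B_v$. A couple is *idle* if its two spins are equal, and *active* otherwise. A *move* consists of negating a set of spins, and its *effect* is the resulting change of $\rho$. The effects of disjoint moves add.

LEMMA 5.2. *Let $0\ne r\in\Lambda_v$ with $\|r\|_\infty\le6$. Suppose that at most $|B_v|/8+30$ couples of $B_v$ are forbidden, including all the active ones. Then there is a move with effect $r$ that uses two of the other couples of $B_v$.*

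*Proof.* The proportion of labels $\tau\in X_v$ with $\tau-r\notin X_v$ is at most $6|T_v|/L\le1/5$. So there is an injection $i\mapsto j(i)$, defined on at least $0.8m_v\ge0.38|B_v|$ couples, with $\tau_i-\tau_{j(i)}=r$. The forbidden couples exclude at most $|B_v|/4+60$ choices of $i$. Since $|B_v|\ge600$, some choice remains. Negate one spin in each of the two couples so that they contribute $\tau_i$ and $-\tau_{j(i)}$. ∎

**5.2. Positions.** Let $U$ be a set of couples, called *frozen*. The other couples are *free*. Let $\varphi_u$ be the number of frozen couples in $B_u$.

A *position* is a tuple $(z,U,C,v)$ in which $C$ induces a connected subgraph of $H$, $v\in C$, $\rho(z)=3e_v$, and the following conditions hold for every $u\in C$.

- **(P1)** The vector $\rho^u(z)$ has entries in $\{0,\pm3\}$. So does the vector obtained from it by omitting the contributions of the free couples.
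- **(P2)** At most two free couples of $B_u$ are active.
- **(P3)** $\varphi_u\le|B_u|/8+6$.

Let $R(z,U)$ be the set of roots of $f$ that differ from $z$ only on free couples.

LEMMA 5.3. *Let $(z,U,C,v)$ be a position. The following hold modulo $\langle R(z,U)\rangle$.*

(i) *There is a point $y$ with $\hat y\equiv3\hat z$.*

(ii) *For every $v'\in C$ there is a position $(z',U,C,v')$ such that $\hat z'\equiv\hat z$ and $z'$ differs from $z$ only on free couples.*

*Proof.* All moves below use free couples. We never need to avoid more than 20 free couples of one clique, so Lemma 5.2 supplies the moves. We begin with two observations.

First, let $D,D'$ be disjoint moves at a point $y$, and let $y_1,y_2,y_3$ result from performing $D$, $D'$, and both. The vector $\hat y-\hat y_1-\hat y_2+\hat y_3$ has entry $4y_iy_j$ for $i\in D$, $j\in D'$, and is zero elsewhere. If $\rho(y)=3e_u$ and both moves have effect $-2e_u$, then $y_1,y_2,y_3$ are roots. For points differing from $z$ only on free couples, we conclude:

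(∗) Two points with $\rho=3e_u$ give congruent vectors if they agree on two disjoint moves of effect $-2e_u$.

Second, suppose that some pairwise disjoint moves are divided into two groups. Average $\hat y$ over all points $y$ obtained by performing $j$ moves of the first group and $l$ of the second. The result is a polynomial of degree at most 2 in $(j,l)$, because $\hat y$ has degree at most 2 in the indicators of the moves. This is the symmetrization of Minsky and Papert [15].

(i) Choose four disjoint moves at $z$, one of effect $2e_v$ and three of effect $-2e_v$. Let $y$ result from the first. At $y$, all four have effect $-2e_v$. By (∗), the four points obtained from $y$ by one move all give vectors congruent to $\hat z$. Two or three moves give roots. Modulo $\langle R(z,U)\rangle$, the average after $j$ moves is therefore $\frac12(j-2)(j-3)\hat z$. Take $j=0$.

(ii) Let $\alpha,\beta$ be signed unit vectors on distinct coordinates of some $T_u$, and suppose that $\rho=3\alpha$ at the current point. In $B_u$ choose six disjoint moves, three of effect $\beta-\alpha$ and three of effect $-\beta-\alpha$. After $j$ moves of the first kind and $l$ of the second,
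$$\rho=(3-j-l)\alpha+(j-l)\beta .$$
This gives roots for $j,l\in\{1,2\}$. The average is therefore congruent to
$$(j-1)(j-2)\,a+(l-1)(l-2)\,b$$
for some vectors $a,b$. Its values at $(0,0)$ and $(3,0)$ coincide, and each of them is the average over a single point. So we can pass from $\rho=3\alpha$ to $\rho=3\beta$ within the same congruence class.

It suffices to prove (ii) when $g=vv'$ is an edge. Choose $\epsilon=\pm1$ such that $\rho^v(z)_g+3\epsilon\in\{0,\pm3\}$. Pass from $3e_v$ to $3\epsilon e_g$ using $B_v$, and then to $3e_{v'}$ using $B_{v'}$. We have $\rho^{v'}_g=-\rho^v_g$ both before and after, so (P1) is preserved.

To restore (P2), reserve two disjoint moves of effect $-2e_{v'}$ on idle couples. For $u=v,v'$, let $r_u$ be the total contribution of the free couples of $B_u$. Then $r_u\in\Lambda_u$, and $\|r_u\|_\infty\le6$ by (P1). Make the active free couples of $B_u$ idle. If $r_u\neq0$, perform one move of effect $r_u$ that avoids the reserved couples. This leaves $\rho^u$ unchanged, and by (∗) it preserves the congruence class. ∎

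**5.3. Proof of Theorem 5.1.** Call a position *safe* if $\varphi_u\le|B_u|/8$ for all $u\in C$. Let $G_C$ be the subgraph of $G$ induced by the cliques $B_u$ with $u\in C$, and put
$$\Phi(U,C):=\tfrac18\,\mathrm{td}(G_C)-\sum_{u\in C}\varphi_u .$$
We claim that *in a safe position with $\Phi(U,C)\ge6k$, the point $z$ is $k$-hidden by $R(z,U)$.*

Let $k=0$. For any triple $Q$, Lemma 5.2 gives a move of effect $-2e_v$ on free couples avoiding $Q$. It produces a root, so Lemma 4.2(iv) applies.

Let $k\ge1$. Condition (b) of Proposition 4.3 is Lemma 5.3(i). To verify (a), take a triple $Q$ and freeze the couples meeting it. If one of them was active and free in a clique $B_u$ with $u\in C$, also freeze the other active free couple of $B_u$, if there is one. This adds at most six couples and gives a set $U'$, with counts $\varphi'_u$. The tuple $(z,U',C,v)$ is a position, and
$$\Phi(U',C)\ge6(k-1),\qquad R(z,U')\subseteq R(z,U)[z,Q].$$

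Let $S:=\{u\in C\mid\varphi'_u>|B_u|/8\}$. Since $\Phi(U',C)\ge0$, we have $S\ne C$. Some component $C'$ of $H[C\setminus S]$ satisfies
$$\mathrm{td}(G_{C'})\ge\mathrm{td}(G_C)-\sum_{u\in S}|B_u| ,$$
and hence $\Phi(U',C')\ge\Phi(U',C)$. Use Lemma 5.3(ii) to move to a position $(z',U',C,v')$ with $v'\in C'$. Then $(z',U',C',v')$ is a safe position. By induction, $z'$ is $(k-1)$-hidden by $R(z',U')=R(z,U')$. So is $z$, by Lemma 4.2(ii). This proves (a), and with it the claim.

The all-ones point gives the safe position $(\mathbf 1,\emptyset,V(H),v_0)$, with $\Phi=\mathrm{td}(G)/8$ and $f(\mathbf 1)=8$. Lemma 4.2(i) yields $\eta^\pi_{N'_+}(G)\ge\lfloor\mathrm{td}(G)/48\rfloor+1$. ∎

Without a bound on the degrees, cliques of one fixed size still give a polynomial relation.

COROLLARY 5.4. *There are absolute constants $c$ and $\varepsilon>0$ such that, for every graph $H$ and all four operators,*
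$$\mathrm{td}(H)^\varepsilon\le\eta^\pi_\nu(H[c])\le c\cdot\mathrm{td}(H).$$

*Proof.* Kawarabayashi and Rossman [10] proved that, for an absolute constant $b$, a graph of tree-depth at least $k^b$ has one of the following minors: the $k\times k$ grid, the complete binary tree of height $k$, or the path on $2^k$ nodes. Such a minor $H'$ has maximum degree at most 4 and tree-depth at least $k$, and $H'[c]$ is a minor of $H[c]$.

Take $c:=c(4)$, $\varepsilon:=1/b$, and $k:=\lfloor\mathrm{td}(H)^\varepsilon\rfloor$. Theorem 5.1, (2.1), and (F2) give $\eta^\pi_\nu(H[c])>ck/48\ge k+1$. The upper bound follows from Proposition 3.1 and (2.1). ∎

## 6. The index and the tree-width

Theorem 5.1 requires large cliques. Small tree-widths need the following result, which is proved in section 8.

PROPOSITION 6.1. *For every $k\ge0$ there are graphs $G_k$ and $G'_k$, each with at most $5\cdot896^k$ nodes, such that*

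(i) *$G_k$ is built from copies of $K_5$ by clique 4-sums, and $\eta^\pi_{N_+}(G_k)>k$;*

(ii) *$G'_k$ is built from copies of $K_5$ and $K_7$ by clique 4-sums, and $\eta^\pi_{N'_+}(G'_k)>k$.*

For $n>w$, let $\eta_\nu(n,w)$ be the largest projected $\nu$-index of a graph with $n$ nodes and tree-width at most $w$.

THEOREM 6.2. *We have $\eta_\nu(n,w)=0$ for $w\le3$, and $\eta_\nu(n,w)=1$ for $w\in\{4,5\}$ and $\nu\in\{N',N'_+\}$. In all other cases,*
$$\eta_\nu(n,w)=\Theta\big(w\log(2n/w)\big),$$
*with absolute implied constants.*

*Proof.* The first two assertions follow from [3] and Proposition 3.2, since $K_5$ has tree-width 4 and positive index.

In a graph of tree-width at most $w$, one can delete at most $w+1$ nodes so that every component has at most half of the nodes. Repeating this until the components have at most $w+1$ nodes shows that the tree-depth is $O(w\log(2n/w))$. Proposition 3.1 gives the upper bound.

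For the lower bound we may pad any example with isolated nodes. Put $c:=\lfloor(w+1)/2\rfloor$. If $c\ge c(2)$, let $P$ be the path on $\lfloor n/c\rfloor$ nodes. Then $P[c]$ has tree-width at most $w$ and tree-depth at least $c\log_2(n/c)$, so Theorem 5.1 applies. If $c<c(2)$, then $w$ is bounded by an absolute constant, and Proposition 6.1 gives the required bound $\Omega(\log n)$. ∎

COROLLARY 6.3. *Let $\mathcal G$ be a class of graphs closed under minors and under clique sums of order at most 4, and let $\nu\in\{N,N_+\}$. The $\nu$-index, projected or not, is bounded on $\mathcal G$ if and only if no graph of $\mathcal G$ has a $K_5$-minor. In that case it is 0.*

*Proof.* If $K_5\in\mathcal G$, then $\mathcal G$ contains every $G_k$. Otherwise apply [3]. ∎

## 7. A graph for which semidefiniteness helps

On the graphs of Theorem 5.1, semidefiniteness saves at most a constant factor in the projected index. The following example shows that it can lower the index of a graph. The proof relies on the computations in [11].

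PROPOSITION 7.1. $\eta_{N_+}(K_7)=2$ *and* $\eta_N(K_7)=3$.

*Proof.* The relations $\eta_N(K_7)=3$ and $\eta_{N_+}(K_7)\ge2$ follow from [11, Corollary 4.4 and Proposition 5.3]. It remains to show that every facet of $\mathrm{CUT}(K_7)$ is valid after two iterations of $N_+$. A facet that omits some pair of nodes is covered by Proposition 3.1, since $K_7$ minus an edge has tree-depth 6.

Up to switching and permutation there are eleven facets ([9]; see [6, section 30.6]), and four of them use all pairs. Three are $(b^Tx)^2\ge1$, for
$$b=(1,1,1,1,1,1,1),\qquad(3,1,1,1,1,1,1),\qquad(2,2,1,1,1,1,1).$$
The fourth is the clique-web inequality
$$(3x_1+2x_2+2x_3-S)^2-3-2(x_1x_2+x_1x_3+x_2x_3)\ge0,\tag{7.1}$$
where $S:=x_4+\dots+x_7$.

The first two are covered by [11, Propositions 5.1 and 5.2]. For the other two it suffices, by [11, Proposition 4.10], to find a pair $ij$ such that both substitutions $x_j=\pm x_i$ give inequalities valid for $N(\mathrm{MET}(K_6))$. This is automatic for an inequality on five nodes.

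For the third vector $b$, setting $x_2=-x_1$ leaves five nodes. Setting $x_2=x_1$ gives twice the sum of ten triangle inequalities.

In (7.1), setting $x_3=-x_2$ leaves five nodes. Setting $x_3=x_2$ gives an inequality symmetric in the last four nodes. We may thus test it on vectors with $y_{12}=a$, $y_{1i}=b$, $y_{2i}=c$, and $y_{ij}=d$ for $i,j\ge4$. There its left-hand side is
$$24+20a-24b-32c+12d=2(5+3a-5b-9c+6d)+14(1+a-b-c).$$
Both brackets are nonnegative on $N(\mathrm{MET}(K_6))$ by [11, Corollary 7.2]. ∎

## 8. Proof of Proposition 6.1

We treat both parts together. In part (i), let $(\nu,s,m):=(N_+,2,5)$. In part (ii), let $(\nu,s,m):=(N'_+,3,7)$. We add up nonnegative functions of few spins whose terms of degree 4 cancel.

**8.1. Gadgets, switches, and cores.** A *port* is an ordered quadruple $a$ of spins. Put $\chi(a):=a_1a_2a_3a_4$ and $S(a):=a_1+a_2+a_3+a_4$, and define
$$\delta(a):=1+\sum_{i<j}a_ia_j+\chi(a),$$
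$$\lambda(a,v):=2|S(a)|-2vS(a)=3+\sum_{i<j}a_ia_j-2vS(a)-\chi(a).$$
Both functions are nonnegative. The first equals 8 if the four spins are equal, and 0 otherwise.

A port is *degenerate* if a substitution has made two of its entries equal or opposite. In that case one more substitution makes $\lambda$ vanish identically. Take $v:=a_i$ if $a_i=a_j$, and take for $v$ a third entry if $a_i=-a_j$.

A *gadget* consists of an input port $a$, some inner spins, and a nonnegative function $\phi$ of these spins such that $\phi+\chi(a)$ is a quadratic. It comes with a *folding*: a substitution that expresses the inner spins through $a$ and one further spin $v$, and turns $\phi$ into $\lambda(a,v)$. The *base point* of the gadget is the image of $(a,v)=\mathbf 1$ under the folding.

A gadget on a degenerate port can be *closed* by folding it and making $\lambda$ vanish. A closed gadget is at its base point when its inputs all equal 1.

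A *switch* on a port $p$ has one new spin $u$, the left output $(p_1,p_2,p_3,u)$, the right output $(p_1,p_2,u,p_4)$, and the nonnegative function
$$(1-p_1p_2)(1-p_3u)(1-p_4u).$$
The part of degree 4 of this function is the sum of $\chi$ over the two outputs, minus $\chi(p)$. We *set* the switch left by $u:=p_4$ and right by $u:=p_3$. In either case the function vanishes, the chosen output becomes $p$, and the other output becomes degenerate. In a binary tree of switches we can therefore *route* the input to any chosen output: all switches are set, and all other outputs become degenerate.

The *core* has spins $x_1,\dots,x_m$, a family $\mathcal A$ of 4-sets containing $A_0:=\{1,2,3,4\}$, and a function $\psi\ge0$. For $A\in\mathcal A$, let $x_A$ be the port listing the spins of $A$ in increasing order.

- For $m=5$, the family $\mathcal A$ consists of all 4-sets. We put $\psi:=16$ when the five spins are equal, and $\psi:=0$ otherwise.
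- For $m=7$, let $\mathcal A:=\{1234,1256,3456,1357,2457,1467,2367\}$, the complements of the lines of a Fano plane. We put $\psi:=1+\sum_{A\in\mathcal A}\chi(x_A)$. Then $\psi=8$ if the set of negative spins is empty, a line, or the complement of one of these. Otherwise $\psi=0$.

In both cases $\psi-\sum_A\chi(x_A)$ is a quadratic. We also have the following property.

**(C)** Any set of at most $s$ indices is disjoint from a triple $J$ contained in a member of $\mathcal A$. For every such triple, calling its spins $y_1,y_2,y_3$ and setting all other core spins equal to $y_4$ turns $\psi$ into $r\delta(y)$. Here $r$ is the number of members of $\mathcal A$ containing $J$.

For $m=5$ this is clear, with $r=2$. For $m=7$, the triples in question are those that are not lines. Each lies in exactly one member of $\mathcal A$, and any four points contain one of them.

**8.2. The construction.** We define gadgets $\Gamma_k$ with functions $\phi_k$, and put $F_k:=\delta(a)+\phi_k$. Thus $F_k$ is a nonnegative quadratic, and it equals 8 at the base point $o_k$. The gadget $\Gamma_0$ is given by $\lambda(a,v)$, so that
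$$F_0=(S(a)-v)^2-1 .$$
This is the pentagonal inequality, which defines a facet of $\mathrm{CUT}(K_5)$ [3].

To build $\Gamma_{k+1}$, take a core and attach a complete binary tree of switches with 128 outputs to each port $x_A$, $A\in\mathcal A$. In the tree of $A_0$, select one left output $(p_1,p_2,p_3,u)$ of the last level and call it the *entrance*. The input port of $\Gamma_{k+1}$ is $a:=(p_1,p_2,p_3,-u)$, where we regard $-u$ as the spin.

Attach a copy of $\Gamma_k$ to every other output, with the four entries in some order. Each tree has four subtrees with 32 outputs, which we call its *quarters*. We choose the orders so that all 24 occur in every quarter.

Let $\phi_{k+1}$ be the sum of the functions of the core, the switches, and the copies. All terms of degree 4 cancel except the one at the entrance, which is $-\chi(a)$.

To obtain a folding, route the tree of $A_0$ to the entrance. Route each other tree to any output and fold the copy there, using a new spin $v_A$. Close all remaining copies. This substitution turns $F_{k+1}$ into
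$$\delta(x_1,x_2,x_3,-x_4)+\psi(x)+\sum_{A\ne A_0}\lambda(x_A,v_A).\tag{8.1}$$
For $m=5$, now set $x_5:=-x_4$. For $m=7$, set $(x_5,x_6,x_7):=(x_3,-x_4,x_2)$. Then $\psi$ vanishes. The port $1235$, respectively $1256$, becomes $a$. All the other ports $x_A$ with $A\ne A_0$ become degenerate, and making their functions $\lambda$ vanish completes the folding.

We record two points in the variables of (8.1):

- $z$ is the image of the all-ones point. At $z$, all core and switch spins equal 1 and every copy of $\Gamma_k$ is at its base point.
- $o_{k+1}$ is the image of the point whose only negative variable is $x_4$. Indeed, when $a=\mathbf 1$ the folding makes $x_4$ the only negative core spin. Every $S(x_A)$ is then positive, which forces $v_A=1$.

Place a clique on the spins of every core, every switch together with its input port, and every copy of $\Gamma_0$. The resulting graph supports $F_k$ and is built from copies of $K_5$ and $K_m$ by clique 4-sums. Its number $n_k$ of nodes satisfies $n_0=5$ and
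$$n_{k+1}\le7+7\cdot127+7\cdot128\,(n_k-4)\le896\,n_k .$$

**8.3. The lower bound.** By Lemma 4.2(i), Proposition 6.1 follows from the next lemma.

LEMMA 8.1. *The point $o_k$ is $k$-hidden by the set $R_k$ of roots of $F_k$.*

*Proof.* For $k=0$, negating any one input of $o_0$ gives a root. Every triple misses some input, so Lemma 4.2(iv) applies.

Assume the result for $k$. We first show that $z$ is $(k+1)$-hidden by $R_{k+1}$. Given a set $Q$ of $s$ spins, we construct a substitution $\theta$ in two stages. In both stages, the switch that produces the entrance is set right. Then $a_4=-a_3$, so the term $\delta(a)$ of $F_{k+1}$ vanishes.

*First stage.* In each tree, choose a quarter none of whose switch spins or inner spins belongs to $Q$. This is possible since $s\le3$. Route the input of the tree to that quarter. Set all other switches outside the chosen quarters, and close all copies outside them. Every spin of $Q$ is now a core spin up to sign. By (C), choose a triple $J$ avoiding these core spins, and express the core through $y=(y_1,\dots,y_4)$. Then $\psi$ becomes $r\delta(y)$, and every spin of $Q$ becomes $\pm y_4$.

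*Second stage.* If $J\not\subseteq A$, the port $x_A$ is degenerate. In its chosen quarter, set all switches and close all copies. If $J\subseteq A$, the port $x_A$ is a permutation of $y$. Route it to a copy of $\Gamma_k$ whose input thereby becomes exactly $y$, and close the other copies. Finally, identify the $r$ surviving copies spin by spin.

The resulting substitution satisfies
$$F_{k+1}\circ\theta=rF_k,\qquad\theta(o_k)=z,\qquad\theta(R_k)\subseteq R_{k+1}[z,Q].$$
Lemma 4.2(iii) gives condition (a) of Proposition 4.3.

For condition (b), compose $\theta$ with the folding of $\Gamma_k$. The composite sends $R_0$ into $R_{k+1}$ and $o_0$ to $z$. Let $o'$ arise from $o_0$ by negating $v$. Then $F_0(o')=24=3F_0(o_0)$. Since $F_0$ defines a facet, $\hat o'\equiv3\hat o_0$ modulo $\langle R_0\rangle$. The image of $o'$ therefore satisfies (b), and $z$ is $(k+1)$-hidden.

It remains to pass from $z$ to $o_{k+1}$. In (8.1), let $x_2,x_3,x_4$ vary and set all other variables to 1. Among these eight points, $\psi$ is positive only at $z$, by (C). The term $\delta$ is positive only at $o_{k+1}$. A term $\lambda$ can be positive only at the point $z^*$ where all three spins are negative. The other five points are roots.

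The alternating sum of a function of degree at most 2 over a 3-dimensional cube is zero. Hence
$$\hat z\equiv\hat o_{k+1}+\hat z^*\pmod{\langle R_{k+1}\rangle}.$$
By Lemma 4.2(ii), the point $o_{k+1}$ is $(k+1)$-hidden by $R_{k+1}$. ∎

## REFERENCES

[1] P. Aboulker, S. Fiorini, T. Huynh, M. Macchia, and J. Seif, *Extension complexity of the correlation polytope*, Oper. Res. Lett., 47 (2019), pp. 47–51.

[2] Y. H. Au and L. Tunçel, *Stable set polytopes with rank $|V(G)|/3$ for the Lovász–Schrijver SDP operator*, arXiv:2501.07413, 2025.

[3] F. Barahona and A. R. Mahjoub, *On the cut polytope*, Math. Programming, 36 (1986), pp. 157–173.

[4] D. Bienstock and N. Özbay, *Tree-width and the Sherali–Adams operator*, Discrete Optim., 1 (2004), pp. 13–21.

[5] J. Buresh-Oppenheim, N. Galesi, S. Hoory, A. Magen, and T. Pitassi, *Rank bounds and integrality gaps for cutting planes procedures*, Theory Comput., 2 (2006), pp. 65–90.

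[6] M. Deza and M. Laurent, *Geometry of Cuts and Metrics*, Springer, Berlin, 1997.

[7] A. C. Giannopoulou, P. Hunter, and D. M. Thilikos, *LIFO-search: A min–max theorem and a searching game for cycle-rank and tree-depth*, Discrete Appl. Math., 160 (2012), pp. 2089–2097.

[8] M. X. Goemans and L. Tunçel, *When does the positive semidefiniteness constraint help in lifting procedures?*, Math. Oper. Res., 26 (2001), pp. 796–815.

[9] V. P. Grishukhin, *All facets of the cut cone $C_n$ for $n=7$ are known*, European J. Combin., 11 (1990), pp. 115–117.

[10] K. Kawarabayashi and B. Rossman, *A polynomial excluded-minor approximation of treedepth*, J. Eur. Math. Soc., 24 (2022), pp. 1449–1470.

[11] M. Laurent, *Tighter linear and semidefinite relaxations for max-cut based on the Lovász–Schrijver lift-and-project procedure*, SIAM J. Optim., 12 (2001), pp. 345–375.

[12] M. Laurent, *Lower bound for the number of iterations in semidefinite hierarchies for the cut polytope*, Math. Oper. Res., 28 (2003), pp. 871–883.

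[13] J. R. Lee, P. Raghavendra, and D. Steurer, *Lower bounds on the size of semidefinite programming relaxations*, in Proc. 47th ACM STOC, 2015, pp. 567–576.

[14] L. Lovász and A. Schrijver, *Cones of matrices and set-functions and 0–1 optimization*, SIAM J. Optim., 1 (1991), pp. 166–190.

[15] M. Minsky and S. Papert, *Perceptrons*, MIT Press, Cambridge, MA, 1969.

[16] J. Nešetřil and P. Ossona de Mendez, *Sparsity: Graphs, Structures, and Algorithms*, Springer, Heidelberg, 2012.

[17] G. Schoenebeck, L. Trevisan, and M. Tulsiani, *Tight integrality gaps for Lovász–Schrijver LP relaxations of vertex cover and max cut*, in Proc. 39th ACM STOC, 2007, pp. 302–310.

[18] G. S. Tseitin, *On the complexity of derivation in propositional calculus*, in Studies in Constructive Mathematics and Mathematical Logic, Part II, Consultants Bureau, New York, 1970, pp. 115–125.

[19] M. J. Wainwright and M. I. Jordan, *Treewidth-based conditions for exactness of the Sherali–Adams and Lasserre relaxations*, Technical report 671, Department of Statistics, University of California, Berkeley, 2004.
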